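# A SHORT PROOF OF CONSISTENCY IN LOGIT MODELS WITH HISTORICAL CONSIDERATION SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the alternatives that an individual considers are not observed, a researcher with panel data can estimate a Logit model on the alternatives that the individual has been seen to choose. Guevara (2026) states that, if choice probabilities do not change over time, this estimator is consistent and asymptotically normal as the sample size $N$ and the history length $R$ grow, and that the sandwich variance estimator is valid. His argument goes through the theory of sampling of alternatives. This article gives a direct proof that uses no sampling correction. Every considered alternative is eventually chosen, so dominated convergence reduces the problem to an ordinary Logit model. The proof allows nonlinear utilities, unbounded attributes, and any relative growth of $N$ and $R$. The normal limit is centered at the true parameter whenever $\sqrt N/R$ is bounded. A binary example shows that this centering requires some growth condition, and that consistency can fail for every fixed $R$.

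## 1. INTRODUCTION

Estimating a discrete choice model requires a list of the alternatives that each decision-maker compared. This list, the *consideration set*, is rarely recorded. It can be treated as a latent variable (Manski, 1977), or left almost unrestricted at the cost of point identification (Barseghyan et al., 2021). With repeated choices, a convenient option is to replace it by the set of alternatives chosen at least once. Two justifications have been offered for this practice.

The first is due to Crawford et al. (2021), who regard purchase histories as "sufficient sets" and appeal to McFadden's (1978) theorem on sampling of alternatives. Guevara (2022) pointed out that this theorem generally requires a sampling correction. Crawford et al. (2022) then amended the definition of their sets.

The second, sketched by Guevara (2022) and developed by Guevara (2026, Proposition 1), keeps the historical set and lets the history grow. It derives the sampling correction from the multinomial distribution of the choice counts and factors it. It then estimates each individual's choice probabilities by frequencies, proves that these are unbiased and consistent, and substitutes them so that the correction cancels. Consistency is deduced from the theorems of Slutsky and McFadden, and normality is referred to Train (2009, Section 10.5).

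This article proves the same proposition from one observation: for long histories, the historical set *equals* the consideration set. Sampling theory, choice counts, and estimated probabilities are then unnecessary. Beyond elementary probability, the only results used are the uniform law of large numbers and the central limit theorem, both for i.i.d. data.

The ingredients are familiar. Guevara (2026, Section 3) calls the recovery of the true set "exhaustion" and uses it to explain a simulation with varying attributes, although not in his proof. He et al. (2026, Proposition EC.1) give a related recovery bound for purchased bundles. The steps from a likelihood to its maximizer are standard (Newey and McFadden, 1994), as are centering at a pseudo-true value (White, 1982) and comparing a feasible score with an ideal one (Train, 2009). The total probability of the unseen alternatives is the missing mass of Good (1953). The contribution here is to show that these ingredients suffice.

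## 2. ESTABLISHING CONSISTENCY BY EXHAUSTION

### 2.1 Problem Set-up and Notation

Each individual $n=1,\dots,N$ has attributes $x_n=(x_{jn})_j$ and a nonempty latent consideration set $C_n$ within a finite universal set $\Omega$. In each instance $r$, she chooses the $j\in C_n$ that maximizes $V_{jn}(\beta^*)+\varepsilon_{jnr}$, where $V_{jn}(\beta)=V(x_{jn},\beta)$. For $j\in S\subseteq C_n$, write

$$P_n(j\mid S,\beta)=\frac{e^{V_{jn}(\beta)}}{\sum_{k\in S}e^{V_{kn}(\beta)}},\qquad P_{jn}=P_n(j\mid C_n,\beta^*)>0. \tag{1}$$

The researcher observes $R+1$ choices per individual and models the most recent one, $i_n$. Instances are counted backward in time, so that raising $R$ lengthens the history and leaves $i_n$ unchanged. The practical consideration set $D_n$ consists of the alternatives chosen in the $R+1$ instances. Thus $i_n\in D_n\subseteq C_n$.

Let $\ell_n(\beta,S)=\ln P_n(i_n\mid S,\beta)$, with score $s_n=\nabla\ell_n$ and negative Hessian $h_n=-\nabla^2\ell_n$. The curtailed Logit estimator and its sandwich variance estimator are

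$$\hat\beta\in\arg\max_{\beta\in B}\sum_n\ell_n(\beta,D_n),\qquad \hat\Sigma=\Big(\sum_n h_n\Big)^{-1}\Big(\sum_n s_ns_n'\Big)\Big(\sum_n h_n\Big)^{-1}, \tag{2}$$

where $s_n$ and $h_n$ are evaluated at $(\hat\beta,D_n)$.

Even if $C_n$ were observed, estimation would need regularity conditions such as identification. Guevara (2026) leaves them implicit in the theorems he cites. The usual ones are spelled out here. They concern only the ordinary Logit model on $C_n$, and they allow $C_n$ to depend on $x_n$ in any way.

**(R1)** Individuals are sampled i.i.d. The parameter set $B$ is compact and contains $\beta^*$. Each $V_{jn}$ is continuous on $B$, and $M_n=\max_{j\in C_n}\sup_B|V_{jn}|$ has finite mean. For every $\beta\ne\beta^*$ in $B$, the distributions $P_n(\cdot\mid C_n,\beta)$ and $P_n(\cdot\mid C_n,\beta^*)$ differ with positive probability.

**(R2)** Each $V_{jn}$ is twice continuously differentiable on a closed ball $B_0\subseteq B$ centered at $\beta^*$. The bounds $G_n=\max_{j\in C_n}\sup_{B_0}\|\nabla V_{jn}\|$ and $W_n=\max_{j\in C_n}\sup_{B_0}\|\nabla^2V_{jn}\|$ satisfy $E[G_n^2+W_n]<\infty$. The information matrix $\mathcal I=E[s_n(\beta^*,C_n)s_n(\beta^*,C_n)']$ is nonsingular.

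***Proposition 1: Consistency and Normality with Historical Sets***

*Assume (R1) and the following:*

*(A1) The errors $\varepsilon_{jnr}$ are i.i.d. standard Extreme Value I over $j$, $n$ and $r$, and are independent of the attributes and consideration sets.*

*(A2) $C_n$, $x_n$ and $\beta^*$ are the same in every instance.*

*Let $N\to\infty$ and $R\to\infty$ at any relative speed. Then:*

*(a) $\hat\beta\xrightarrow{p}\beta^*$.*

*If (R2) also holds, then:*

*(b) $N\hat\Sigma\xrightarrow{p}\mathcal I^{-1}$, and there are nonrandom vectors $\beta_R\to\beta^*$ such that*

$$\sqrt N(\hat\beta-\beta_R)\xrightarrow{d}\text{Normal}(0,\mathcal I^{-1}). \tag{3}$$

*(c) If $\sqrt N/R$ is bounded, Eq. (3) holds with $\beta^*$ in place of $\beta_R$.*

Parts (a) and (b) give the assertions of Guevara's (2026) Proposition 1. Part (c) gives the centering at $\beta^*$ displayed in his Eq. (12). That equation is stated with no growth condition, but Section 3 shows that it is false without one. The condition in (c) is weaker than the condition $\sqrt N/R\to0$ used for maximum simulated likelihood in Train (2009, Section 10.5).

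### 2.2 From Historical Sets to True Sets

By (A1) and (A2), given $(x_n,C_n)$, the choices of individual $n$ are independent draws with probabilities $P_{jn}$. Hence, for $j\in C_n$,

$$\Pr(j\notin D_n\mid x_n,C_n)=(1-P_{jn})^{R+1}\to0. \tag{4}$$

Since $C_n$ is finite and $D_n$ can only grow with $R$, **almost surely $D_n=C_n$ for all large $R$.**

This already settles the case in which $R\to\infty$ first. For fixed $N$, the two statistics in Eq. (2) eventually coincide with those of the ordinary Logit model on the true sets. They therefore inherit its large-sample properties under whatever conditions those properties hold.

When $N$ and $R$ grow together, some individuals may still have incomplete sets. The lemma below shows that they do not affect averages. It uses the uniform law of large numbers (Newey and McFadden, 1994, Lemma 2.4): if the $z_n$ are i.i.d., $a(z_n,\beta)$ is continuous in $\beta$ on a compact set $K$, and $E\sup_K\|a(z_n,\beta)\|<\infty$, then $Ea(z_n,\beta)$ is continuous, and $N^{-1}\sum_na(z_n,\beta)$ converges to it uniformly on $K$ in probability.

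***Lemma 1.*** *Let $f_n(\beta,S)=f(x_n,C_n,i_n;\beta,S)$ be continuous in $\beta$ on a compact set $K$. Suppose that $F_n$, the supremum of $\|f_n(\beta,S)\|$ over $\beta\in K$ and $i_n\in S\subseteq C_n$, has finite mean. Then, as $N,R\to\infty$, both $Ef_n(\beta,D_n)$ and $N^{-1}\sum_nf_n(\beta,D_n)$ converge uniformly on $K$, the latter in probability, to the continuous function $Ef_n(\beta,C_n)$.*

*Proof.* By dominated convergence,

$$E\sup_{\beta\in K}\|f_n(\beta,D_n)-f_n(\beta,C_n)\|\le2E\big[F_n\mathbf 1\{D_n\ne C_n\}\big]\to0. \tag{5}$$

This proves the claim for the expectation. By the triangle inequality, the same bound holds for the average of these differences over $n$, whatever the value of $N$. Markov's inequality thus allows $D_n$ to be replaced by $C_n$ in the sample average, and the uniform law applies. ∎

### 2.3 Proof of Proposition 1

**Consistency.** Since $|\ell_n|\le2M_n+\ln|\Omega|$, Lemma 1 shows that both $N^{-1}\sum_n\ell_n(\beta,D_n)$ and $L_R(\beta)=E\ell_n(\beta,D_n)$ converge uniformly on $B$ to $L(\beta)=E\ell_n(\beta,C_n)$. Let $\beta_R$ be a maximizer of the continuous function $L_R$.

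The difference $L(\beta^*)-L(\beta)$ is an expected Kullback–Leibler divergence, which is positive for $\beta\ne\beta^*$ by (R1). By compactness, it exceeds some $\eta>0$ outside any given open neighborhood of $\beta^*$. A function uniformly within $\eta/2$ of $L$ therefore has all its maximizers in that neighborhood. Hence $\hat\beta\xrightarrow{p}\beta^*$ and $\beta_R\to\beta^*$, which proves (a).

**Variance.** Let $g_n(\beta,S)$ and $\Gamma_n(\beta,S)$ be the mean and covariance matrix of $\nabla V_{jn}(\beta)$ when $j$ is drawn from $P_n(\cdot\mid S,\beta)$. Differentiation gives

$$s_n=\nabla V_{i_nn}-g_n,\qquad h_n=\Gamma_n+\sum_{j\in S}P_n(j\mid S,\beta)\nabla^2V_{jn}-\nabla^2V_{i_nn}. \tag{6}$$

Thus $\|s_n\|\le2G_n$ and $\|h_n\|\le G_n^2+2W_n$ on $B_0$. At $(\beta^*,C_n)$, averaging Eq. (6) over $i_n$ gives $Es_n=0$ and $Eh_n=E\Gamma_n=Es_ns_n'=\mathcal I$. By Lemma 1 on $B_0$ and part (a), the sample averages of $h_n$ and $s_ns_n'$ at $(\hat\beta,D_n)$ both tend to $\mathcal I$ in probability. Hence $N\hat\Sigma\xrightarrow{p}\mathcal I^{-1}$.

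**Normality.** Let $b$ stand for either $\beta_R$ or $\beta^*$, and put

$$\Delta_n=s_n(b,D_n)-s_n(\beta^*,C_n),\qquad T=N^{-1/2}\sum_n\Delta_n.$$

With probability tending to one, $\hat\beta$ and $b$ are interior to $B_0$. Then $\sum_ns_n(\hat\beta,D_n)=0$, and integrating the Hessian from $b$ to $\hat\beta$ gives

$$\bar H\sqrt N(\hat\beta-b)=N^{-1/2}\sum_ns_n(\beta^*,C_n)+T, \tag{7}$$

where $\bar H=\int_0^1N^{-1}\sum_nh_n(b+t(\hat\beta-b),D_n)\,dt$. The segment of integration shrinks to $\beta^*$, so $\bar H\xrightarrow{p}\mathcal I$ by Lemma 1. The first term on the right of Eq. (7) does not involve $R$, and tends to $\text{Normal}(0,\mathcal I)$ by the central limit theorem. It remains to show that $T\xrightarrow{p}0$.

For (b), take $b=\beta_R$. For large $R$ this is an interior maximizer of $L_R$. The bound $\|s_n\|\le2G_n$ permits differentiation under the expectation, so $Es_n(\beta_R,D_n)=0$. The $\Delta_n$ are thus i.i.d. with mean zero. They satisfy $\|\Delta_n\|\le4G_n$, and they tend to zero almost surely because $\beta_R\to\beta^*$ and eventually $D_n=C_n$. By dominated convergence, $E\|T\|^2=E\|\Delta_n\|^2\to0$.

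For (c), take $b=\beta^*$ and let $u_n=\sum_{j\in C_n\setminus D_n}P_{jn}$. Now $\Delta_n=g_n(\beta^*,C_n)-g_n(\beta^*,D_n)$. The mean over $C_n$ is a mixture of the means over $D_n$ and $C_n\setminus D_n$, with weights $1-u_n$ and $u_n$, so $\|\Delta_n\|\le2G_nu_n$. By Eq. (4),

$$E\|T\|\le\sqrt N\,E\|\Delta_n\|\le\frac{2\sqrt N}{R}\,E\Big[G_n\sum_{j\in C_n}RP_{jn}(1-P_{jn})^{R+1}\Big]. \tag{8}$$

Each term of the sum is at most $RP_{jn}e^{-RP_{jn}}$, which is bounded by 1 and tends to zero. The expectation therefore vanishes by dominated convergence, while $\sqrt N/R$ stays bounded. ∎

*Remark.* For linear utilities $V_{jn}=x_{jn}'\beta$ and i.i.d. individuals, (R1) and (R2) hold on any ball around $\beta^*$ once the attributes have finite second moments and $\mathcal I$ is nonsingular. Indeed, if $\beta$ and $\beta^*$ give the same probabilities almost surely, then $x_{jn}'(\beta-\beta^*)$ is constant on $C_n$, so $\mathcal I(\beta-\beta^*)=0$. Compactness can then be dropped. With probability tending to one, all maximizers on the ball are interior, and by concavity they are exactly the unrestricted maximizers.

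## 3. AN EXACT EXAMPLE

This section is not needed for the proof. It shows that the proposition cannot dispense with $R\to\infty$, or with a growth condition in part (c).

Let $C_n=\{1,2\}$, $V_{1n}=\beta$ and $V_{2n}=0$, with $\beta^*>0$. Write $p=e^{\beta^*}/(1+e^{\beta^*})$ and $q=1-p$. Let $B$ be a compact interval containing $[0,\beta^*]$ in its interior. All assumptions of Proposition 1 hold.

Only individuals with $D_n=\{1,2\}$ contribute to the log-likelihood. This set occurs together with $i_n=1$ with probability $p(1-p^R)$, and together with $i_n=2$ with probability $q(1-q^R)$. Maximizing $L_R$ gives

$$\beta_R=\ln\frac{p(1-p^R)}{q(1-q^R)}=\ln\frac{1+p+\dots+p^{R-1}}{1+q+\dots+q^{R-1}}. \tag{9}$$

Since $p>q$ and $\beta^*=\ln(p/q)$, it follows that $0\le\beta_R<\beta^*$ for every $R\ge1$. This has three consequences.

First, centering at $\beta^*$ can fail even though $N,R\to\infty$. If $N\ge R/(\beta^*-\beta_R)^2$, then $\sqrt N(\beta_R-\beta^*)\le-\sqrt R$, and Eq. (3) implies that $\sqrt N(\hat\beta-\beta^*)\to-\infty$ in probability.

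Second, the estimator is inconsistent for every fixed $R$. With probability tending to one, $\hat\beta$ is the log-ratio of the sample frequencies of the two events above, so it converges to $\beta_R\ne\beta^*$. The fixed-$R$ question posed by Guevara (2026) thus has a negative answer. This agrees with the attenuated coefficients in his Table 3, and with the inconsistency acknowledged by Crawford et al. (2022) for their original sufficient sets.

Third, the error is not just a change of scale. Take two observed groups that each follow this model, with separate coefficients $\beta_a^*=t$ and $\beta_b^*=2t$. The likelihood separates, so Eq. (9) applies to each coefficient. For $R=1$, both estimates converge to zero. For fixed $R\ge2$, both probability limits approach $\ln R$ as $t\to\infty$. For large $t$, the estimated ratio therefore converges to a value near 1, although the true ratio is $1/2$.

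## 4. CONCLUSION

The curtailed Logit estimator is consistent because a long history reveals the consideration set. Eq. (5) turns this fact about one individual into a statement about the whole sample, with a bound that does not depend on $N$. The rest is the ordinary maximum likelihood argument.

Two practical implications follow. When $R$ is at least of order $\sqrt N$, the estimator has the same limiting distribution as maximum likelihood with the true sets, so no first-order efficiency is lost. When histories are short relative to the sample, the bias can dominate the standard error, and neither sandwich standard errors nor coefficient ratios protect against it in general.
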